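# How Much Can Learning Rate Decay Cost? Sharp PAC-Bayesian Rates for Convex Training Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian analyses of adversarial training charge the posterior covariance of SGD a term $-\frac12\ln\det\Sigma$, which grows as the learning rate decays. We determine how far this charge can be reduced. Consider $m$ parameters, $n$ examples, a smooth convex training loss, and any bounded evaluation loss, such as the robust error. We prove a bound in which the KL divergence $K$ is divided by $\ln(e+n/K)$. The price is an additive $O(m)$, a conditioning term that receives the same discount, and the divergence of the training gradient from a fixed Gaussian. When these terms are $O(m)$ and $m\lesssim K\lesssim n/\ln(2m)$, the worst-case generalization gap has exact order
$$\sqrt{\frac{m+K/\ln(n/K)}{n}},$$
against the usual bound $\sqrt{K/n}$. The Gaussian posterior of momentum SGD on a quadratic loss attains this rate. For smooth nonconvex losses on bounded domains, a similar discount holds near sufficiently well-conditioned minima, but the logarithm of the number of local minima must be paid in full. Our results concern rates, and the constants are large.

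## 1 Introduction

In adversarial training, robust test error often rises after the learning rate is lowered (Rice et al., 2020). Xu & Zhang (2026) study this effect by inserting the covariance of momentum SGD into a PAC-Bayesian bound. A smaller learning rate $\eta$ shrinks the covariance, and the KL term grows like $\frac m2\ln(1/\eta)$. In the version of their paper whose numbering we follow, this log-determinant drives the explanation of robust overfitting.

Growth of an upper bound need not reflect growth of the gap. A concentrated posterior reveals many digits of the minimizer, and the KL divergence assumes that every digit can be used to overfit. But SGD concentrates only where a sum of per-example gradients vanishes. This raises a question: *how much overfitting can the digits of such a point actually produce?*

**Contributions.** We answer this question up to constant factors for smooth convex training losses, in the range stated in the abstract.

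- Theorem 3.5 discounts the KL term by a logarithm. It allows arbitrary posterior densities and data-dependent Hessians, and it needs no commutativity. In the stationary commuting model of Xu & Zhang, the cost $\frac m2\ln(1/\eta)$ of decay becomes $O(m+m\ln(1/\eta)/\ln n)$ when the other complexity terms are at most $n^{1-\Omega(1)}$ (Corollary 4.1).
- Theorem 4.2 gives a matching example for every Hessian and every sufficiently concentrated Gaussian SGD posterior in this range. It covers both stationarity and the transient after a decay.
- Theorem 3.7 treats smooth nonconvex losses near well-conditioned minima, at the unavoidable cost of counting those minima.

The main tool is a Harnack-type inequality for noisy sums (Lemma A.3). It replaces an arbitrary small tilt of the data distribution by one fixed procedure that repeats a few random examples many times.

## 2 Related Work

**SGD Posteriors.** Mandt et al. (2017) and Liu et al. (2021) compute stationary covariances near a quadratic minimum. Xu & Zhang (2026), the closest work to ours, combine such formulas with Catoni's bound. Balsubramani (2026) also obtains an SGD certificate governed by a log-determinant. In both certificates that term has full weight.

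**Sharper Generalization Bounds.** Dependence on $\sqrt{\mathrm{KL}/n}$, or on mutual information (Xu & Raginsky, 2017), is unavoidable for unrestricted learners. Data-dependent priors can help (Catoni, 2007; Dziugaite & Roy, 2018; Rivasplata et al., 2020), and our proof uses one. We know of no earlier result that discounts the KL divergence by an unbounded factor for convex training and arbitrary bounded evaluation losses. Carmon et al. (2023) improve on uniform convergence for convex minimizers, but they control the excess risk of the training loss itself.

**Techniques.** Our prior is built from the density of objective perturbation (Chaudhuri et al., 2011), a Kac–Rice formula of the kind used by Asgari et al. (2025). Lemma A.1 adapts entropy arguments for bridges and random walks (Föllmer, 1985; Benjamini et al., 2015). Lemma A.3 is inspired by the Harnack inequalities of Li & Yau (1986) and Wang (1997); Lippner & Liu (2016) treat virtually abelian groups. The lower bound combines two known attacks from adaptive data analysis: storing counts in the digits of a mean, and overfitting through their signs (see Dwork et al., 2015; Blum & Hardt, 2015).

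## 3 Bounding Robust Generalization with a Discounted KL Term

### 3.1 Preliminaries

**Notation.** The sample $S$ consists of $n$ i.i.d. examples from $\mathcal D$. The training loss is $q(w,z)$, with $w\in\mathbb R^m$. Its average over $S$ has gradient $g_S(w)$ and Hessian $H_S(w)$. We write $\gamma_A$ for the density of $\mathcal N(0,A)$ and identify priors and posteriors with their densities. All functions are jointly measurable. Implicit constants are absolute unless subscripted.

**Definition 3.1** (Generalization gap). *For an evaluation loss $\ell(w,z)\in[0,1]$, let*
$$\Delta(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)-\frac1n\sum_{z\in S}\ell(w,z),\qquad \Delta(Q)=\mathbb E_{w\sim Q}\Delta(w).$$

Our main example of $\ell$ is the robust zero-one error. We keep $q$ and $\ell$ separate because a positive definite quadratic is unbounded. If $\ell\le q$, a bound on $\Delta(Q)$ combines with Lemma 3.6 of Xu & Zhang to bound the adversarial risk.

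**Assumption 3.2** (Smooth Convex Training Loss). *Each $q(\cdot,z)$ is $C^2$ on $\mathbb R^m$, and $0\preceq\nabla^2q\preceq\bar H$ for a fixed $\bar H\succ0$.*

Suppose the quadratic model of Xu & Zhang holds for every sample on the support of a nondegenerate Gaussian. Applying it to constant samples shows that each $q(\cdot,z)$ is a convex quadratic. Assumption 3.2 then adds only a uniform bound on the Hessians.

**Definition 3.3** (Gradient divergence and conditioning). *For a data-independent $A\succ0$, let*
$$D_A(Q)=\mathbb E_Q\ln\frac{Q(w)}{\det H_S(w)\,\gamma_A(g_S(w))},\qquad \kappa(Q)=\mathbb E_Q\ln\frac{\det\bar H}{\det H_S(w)}.$$

For a quadratic empirical loss with minimizer $w^*$ and Hessian $H^*$, and for $Q=\mathcal N(w^*,\Sigma)$,
$$D_A(Q)=\mathrm{KL}\big(\mathcal N(0,H^*\Sigma H^*)\,\|\,\mathcal N(0,A)\big).\tag{1}$$
This quantity is unchanged when $\Sigma$ and $A$ are scaled together. It measures the shape of the posterior, so the overall scale set by the learning rate can be absorbed into $A$.

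### 3.2 Convex Training Losses

For $0<\beta\le n/128$, put
$$J=\Big\lfloor\log_2\frac n{64\beta}\Big\rfloor,\qquad M=2^{J-1},\qquad \tau=\frac2{J+2}.$$
The discount $\tau$ has order $1/\ln(n/\beta)$. Let $X=2^{J-j}\,\mathrm{Bin}(2^j,\frac12)$, where $j$ is uniform on $\{1,\dots,J\}$. Then $\mathbb EX=M$ and $X\le2M$.

Define a random multiset $S'$ with two independent parts. Its *base* consists of $\mathrm{Poisson}(n-\beta)$ draws from $\mathcal D$. Its *clumps* are $\mathrm{Poisson}(\beta/M)$ further draws, each repeated according to an independent copy of $X$. The following lemma is proven in Appendix A.2.

**Lemma 3.4** (Reweighting). *Let $m\le n$. Take any maps $z\mapsto\ell(z)\in[0,1]$, $z\mapsto\psi(z)\in\mathbb R^m$ and $z\mapsto H_z$ with $0\preceq H_z\preceq I$. Let $\Delta$ be the gap of $\ell$, and set*
$$\Phi(S)=\det\Big(\frac1n\sum_{z\in S}H_z\Big)\exp\Big(-\frac12\Big\|\sum_{z\in S}\psi(z)\Big\|^2\Big).$$
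*Then $\sqrt n\,\Pr(|S'|=n)\le1$, and with $c_\beta=258\beta^2/n+3m+5$,*
$$\mathbb E\big[e^{\beta\Delta}\Phi(S)\big]\le e^{c_\beta}\Big(\sqrt n\,\mathbb E\big[\mathbf 1_{|S'|=n}\Phi(S')\big]\Big)^{1-\tau}.$$

The law of $S'$ does not depend on $\ell$, $\psi$ or $H_z$. We can therefore integrate the lemma over $w$, which gives our main bound (Appendix A.3).

**Theorem 3.5** (Discounted PAC-Bayesian Bound). *Under Assumption 3.2, fix a prior $P$, a matrix $A\succ0$, $0<\beta\le n/128$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, every posterior density $Q$ satisfies*
$$\Delta(Q)\le\frac1\beta\Big[\tau\big(\mathrm{KL}(Q\|P)+\kappa(Q)\big)+2D_A(Q)+9m+\ln\frac1\alpha\Big]+\frac{258\beta}n.\tag{2}$$

**Corollary 3.6** (Tuned Form). *Under the same assumption, fix also $K>0$ and $D\ge0$. With probability at least $1-\alpha$, every $Q$ with $\mathrm{KL}(Q\|P)+\kappa(Q)\le K$ and $D_A(Q)\le D$ satisfies*
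$$\Delta(Q)=O\left(\sqrt{\frac{m+D+\ln(1/\alpha)+K/\ln(e+n/K)}n}\right).$$

### 3.3 Nonconvex Training Losses

Without convexity, the learner can also overfit through its choice of basin. The next theorem, proven in Appendix A.4, separates this cost from the cost of concentrating inside a basin.

**Theorem 3.7** (Well-Conditioned Local Minima). *Let $\mathcal W$ be bounded and open. Let each $q(\cdot,z)$ be $C^2$ on $\mathcal W$, with $-\bar H\preceq\nabla^2q\preceq\bar H$. Suppose that for every $n$-sample $S$ and every vector $g$, at most $N\ge1$ points of $\mathcal W$ satisfy $g_S(w)=g$ and $H_S(w)\succ0$. Fix $A\succ0$, $\lambda\in(0,1]$, $\alpha\in(0,1)$ and $\beta>0$. Assume*
$$K_{\mathcal W}:=\max\big\{0,\ln\big(\mathrm{vol}(\mathcal W)\det\bar H\,\gamma_A(0)\big)\big\}\le\lambda\beta-\ln n,\qquad\beta\le2^{-13}\lambda^2n.$$
*With probability at least $1-\alpha$, every density $Q$ supported on $\{w\in\mathcal W:H_S(w)\succeq\lambda\bar H\}$ satisfies*
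$$\Delta(Q)\le\frac1\beta\Big[\tau K_{\mathcal W}+D_A(Q)+\ln N+11m+\ln\frac1\alpha\Big]+\frac{258\beta}n.$$

When $A$ is proportional to $\eta$, the term $\frac m2\ln(1/\eta)$ appears in $K_{\mathcal W}$ and is again discounted. For polynomial losses of degree at most $d\ge2$, Bézout's theorem allows $N=(d-1)^m$.

**Remark 3.8.** The term $\ln N$ cannot be discounted. Let $\mathcal W$ consist of $2^k$ disjoint unit balls with centers $u_f$, indexed by $f\in\{\pm1\}^k$, where $k\le n$. Let $z=(j,\sigma)$ be uniform on $[k]\times\{\pm1\}$. On ball $f$, put $\ell=\mathbf 1[\sigma\ne f_j]$ and $q=\frac12\|w-u_f\|^2+\ell$.

Take $A=I/(2m)$, and let $Q$ be $\mathcal N(u_f,A)$ conditioned on the ball of a global minimizer $u_f$. Then $N=2^k$, $D_A(Q)\le\ln2$ and $K_{\mathcal W}\le k\ln2+m$. The gap is $\frac1{2n}\sum_j|X_j|$, where $X_j$ is the sum of the signs with index $j$. By the moment bounds in Appendix B.2, it is $\Omega(\sqrt{k/n})$ with constant probability.

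## 4 How Far Can the Cost of Decay Be Reduced?

### 4.1 Stationary Regime

Let $\mu\in[0,1)$ be the momentum, and let $C\succ0$ be the gradient-noise covariance. When $C$ commutes with $H^*$, the stationary posterior of Xu & Zhang (their Lemma 4.3) is $Q_\eta=\mathcal N(w^*,\Sigma_\eta)$, where
$$\Sigma_\eta=\Big[H^*\Big(2I-\frac\eta{1+\mu}H^*\Big)\Big]^{-1}\frac\eta{1-\mu}C.\tag{3}$$
The following consequence of Theorem 3.5 is proven in Appendix B.1.

**Corollary 4.1** (Cost of Decay). *In Theorem 3.5, take $P=\mathcal N(0,\sigma_P^2I)$ and fix $0<\eta\le\eta_0$. With probability at least $1-\alpha$, the following holds whenever the empirical training loss is quadratic with $H^*\succ0$, $C\succ0$ commutes with $H^*$, and $\eta_0\|H^*\|\le1+\mu$:*
$$\Delta(Q_\eta)\le\frac1\beta\Big[B_0+\frac{\tau m}2\ln\frac{\eta_0}\eta+10m+\ln\frac1\alpha\Big]+\frac{258\beta}n.$$
*Here $B_0=\tau(\mathrm{KL}(Q_{\eta_0}\|P)+\kappa(Q_{\eta_0}))+2D_A(Q_{\eta_0})$ does not depend on $\eta$.*

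Theorem 4.5 of Xu & Zhang has $\frac m2\ln(\eta_0/\eta)$ in place of the second term. If $\beta\le n^{1-\Omega(1)}$, dividing the learning rate by a fixed power of $n$ adds $\Theta(m\ln n)$ to their complexity and only $O(m)$ to ours.

### 4.2 A Matching Lower Bound

Fix $H=\mathrm{diag}(\lambda_1,\dots,\lambda_m)\succ0$ and consider
$$q(w,z)=\tfrac12(w-\phi(z))^\top H(w-\phi(z)).\tag{4}$$
The minimizer $w^*$ is the sample mean of $\phi$. Let $V_S$ be its sample covariance, normalized by $1/n$. Batches of size $b$, drawn with replacement, give $C=HV_SH/b$.

Start momentum SGD at stationarity, and allow any finite, fixed sequence of later learning rates. The iterate minus $w^*$ is a sum of past gradient noises multiplied by deterministic diagonal matrices. Its covariance is therefore the entrywise product $\Sigma_S=G\circ V_S$, for some data-independent $G\succeq0$. As in Xu & Zhang, the posterior is the Gaussian $Q_S=\mathcal N(w^*,\Sigma_S)$. Define
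$$s_i=\frac1{nG_{ii}},\qquad L=\sum_{i=1}^m\ln s_i.$$
Thus $s_i$ compares the sampling variance of $w_i^*$ with its posterior variance. At stationarity,
$$s_i=\frac{b(1-\mu)}{n\eta\lambda_i}\Big(2-\frac{\eta\lambda_i}{1+\mu}\Big).$$
The next theorem is proven in Appendix B.2.

**Theorem 4.2** (Lower Bound). *There is an absolute $c>0$ with the following property. Fix $n$, $H$, the SGD parameters and an adversarial radius $\epsilon>0$. Suppose that all $s_i\ge2^{12}$ and $L\le cn/\ln(2m)$. Then there exist a data distribution, features $\phi$, classifiers $f_w$ with zero clean error, an isotropic Gaussian prior $P$ and a matrix $A\succ0$ such that, with probability at least $1/128$, the gap of the robust zero-one error satisfies*
$$\Delta(Q_S)\ge\frac1{48}\sqrt{\frac{m+L/\ln(n/L)}n},$$
*while $|\mathrm{KL}(Q_S\|P)-L/2|\le1024m$, $D_A(Q_S)\le1024m$ and $\kappa(Q_S)=0$ for $\bar H=H$.*

**Corollary 4.3** (Optimal Rate). *Let $\alpha=1/256$ and $2048m\le K\le cn/\ln(2m)$. Consider bounds that hold with probability $1-\alpha$, for every problem satisfying Assumption 3.2, over all posteriors with $\mathrm{KL}(Q\|P)+\kappa(Q)\le K$ and $D_A(Q)\le1024m$. The smallest such bound on $\Delta(Q)$ has order*
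$$\sqrt{\frac{m+K/\ln(n/K)}n}.$$

**Proof.** The upper bound is Corollary 3.6. For the lower bound, apply Theorem 4.2 at stationarity with $H=I$, choosing $\eta$ so that $L=K$. In this example $C$ commutes with $H$. $\square$

**Remark 4.4.** No choice of data-independent prior recovers the discount, even one that depends on $\mathcal D$. Take $H=I$, $\phi(z)\sim\mathcal N(0,I)$ and $m<n$. Since $w^*$ and $V_S$ are independent, the differential entropy of $w$ is at least $\frac m2\ln(2\pi e/n)$. Given $S$, it is at most $\frac m2\ln(2\pi e/n)-L/2$ on average, by concavity of $\ln\det$. Hence every prior has $\mathbb E\,\mathrm{KL}(Q_S\|P)\ge I(S;w)\ge L/2$.

### 4.3 The Limit of Vanishing Learning Rate

When the posterior collapses to $w^*$, its KL divergence is infinite. For Lipschitz evaluation losses, a covering argument gives $O(\sqrt{m\ln n/n})$ in the setting below. Appendix B.3 removes the logarithm.

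**Corollary 4.5** (Exact Minimizers). *Let $q(w,z)=f(w,z)+\frac r2\|w\|^2$ with $r>0$, where $f(\cdot,z)$ is convex and $G_1$-Lipschitz. Let $\ell(\cdot,z)\in[0,1]$ be $G_2$-Lipschitz. If $m\le n^{1-\delta}$ and $G_1G_2/r\le n^a$ for fixed $a,\delta>0$, then with probability at least $1-\alpha$,*
$$\Delta(w^*)=O_{a,\delta}\Big(\sqrt{(m+\ln(1/\alpha))/n}\Big).$$

This covers regularized adversarial logistic regression with bounded inputs, evaluated by a robust ramp loss whose margin is as small as $1/\mathrm{poly}(n)$.

## 5 Conclusion

For smooth convex training losses with $D_A=O(m)$, in the range of Corollary 4.3, the log-determinant can be discounted by a logarithm and by no more. Three limits remain. The divergence $D_A$ can be large when the shape of the gradient noise is not known in advance. The bounds require $m\ll n$, so they do not certify overparameterized networks. Finally, the classifier in the lower bound is built for the given schedule and is not a natural architecture.

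## A Proofs of the Results in Section 3

We use four standard facts.

- **Change of measure.** For a probability measure $Q$ and a measure $\nu$, $\mathbb E_Qf\le\mathbb E_Q\ln(dQ/d\nu)+\ln\int e^fd\nu$.
- **Mecke's formula** (Last & Penrose, 2017, Chapter 4). Let $\Pi$ be a Poisson process with finite intensity $\Lambda$, and let $F\ge0$. Summing over ordered $j$-tuples of different points of $\Pi$,
$$\mathbb E\sum F(z_1,\dots,z_j,\Pi)=\int\mathbb EF(z_1,\dots,z_j,\Pi+z_1+\dots+z_j)\,d\Lambda^j.$$
- **Area formula.** If a $C^1$ map $g$ is at most $N$-to-one on $E$ and $f\ge0$, then $\int_E|\det\nabla g|\,f(g)\le N\int f$.
- **Matrix Hoeffding inequality** (Tropp, 2012, Theorem 1.3). A sum of at most $n$ independent, centered, symmetric $m\times m$ matrices of norm at most $2$ has norm above $nt$ with probability at most $2me^{-nt^2/32}$.

### A.1 A Harnack Inequality for Noisy Sums

Fix $\psi$ and put $\delta(z)=(1,\psi(z))\in\mathbb Z\times\mathbb R^m$. Let examples arrive as a Poisson process with rate $\Lambda$, a nonzero finite measure. Let $Y_t$ be the sum of $\delta(z)$ over arrivals up to time $t$, plus an independent standard Brownian motion in the last $m$ coordinates.

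Write $p_t$ for the density of $Y_t$ with respect to counting measure times $(2\pi)^{-m/2}dx$. Then $p_s*p_t=p_{s+t}$ and $p_t\le t^{-m/2}$. Also, $p_t(x)>0$ exactly when the first coordinate of $x$ is nonnegative. We write $p^\Lambda=p_1$.

Fix $y$ with $p_1(y)>0$, and let $\mathbb E_y$ denote expectation given $Y_1=y$. Under this law, $Y_t$ has density $\nu_t(x)=p_t(x)p_{1-t}(y-x)/p_1(y)$. Define
$$\rho_t(x,z)=\frac{p_t(x-\delta(z))}{p_t(x)},\qquad h_t(z)^2=\mathbb E_y\Big(\sqrt{\rho_t(Y_t,z)}-1\Big)^2.$$
Note that $p_t(x-\delta(z))>0$ implies $p_t(x)>0$. The convolution identity therefore gives $\mathbb E_y[\rho_s(Y_s,z)\mid Y_t]=\rho_t(Y_t,z)$ for $s<t\le1$. By Jensen's inequality, $h_t(z)$ is nonincreasing in $t$.

**Lemma A.1** (Entropy Budget). *For every $J\ge1$,*
$$\sum_{j=1}^J2^{-j-1}\int h_{2^{-j}}^2\,d\Lambda\le\ln\frac1{p_1(y)}+mJ.$$

**Proof.** Condition on $Y_t=x$. Consider the arrivals and the Brownian increment on $(t/2,t]$, with total $Y'$. Their conditional law has density $p_{t/2}(x-Y')/p_t(x)$ relative to their unconditional law. The corresponding KL divergence is
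$$\mathbb E\big[\ln p_{t/2}(Y_{t/2})\mid Y_t=x\big]-\ln p_t(x).$$

By Mecke's formula, these arrivals have conditional mean measure $\frac t2\rho\Lambda$, where $\rho=\rho_t(x,\cdot)$. Apply change of measure to the sum of a bounded function $f$ over the arrivals. This bounds the divergence below by $\frac t2\int(f\rho-e^f+1)\,d\Lambda$. Take $f=\max(\ln\rho,-a)$, let $a\to\infty$, and use $\rho\ln\rho-\rho+1\ge(\sqrt\rho-1)^2$.

Averaging over $x$, the quantities $e_t=\mathbb E_y\ln p_t(Y_t)$ satisfy
$$e_{t/2}\ge e_t+\frac t2\int h_t^2\,d\Lambda.$$
Sum over $t=2^{-1},\dots,2^{-J}$. Finally, $e_{1/2}\ge e_1=\ln p_1(y)$ and $e_{2^{-J-1}}\le\frac m2(J+1)\ln2\le mJ$. $\square$

**Lemma A.2** (Repeating One Example). *For every $z$, with $\delta=\delta(z)$,*
$$\frac{\mathbb E\,p_1(y-X\delta)}{p_1(y)}\ge1+M\big(\rho_1(y,z)-1\big)-\frac{56M^2}J\sum_{j=1}^J2^{-j}h_{2^{-j}}(z)^2.$$

**Proof.** Fix $j$. Write $t=2^{-j}$, $h=h_t(z)$ and $\nu=\nu_t$. In the first two steps, expectations and $L^2$ norms are taken under $\nu$.

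*Step 1: Approximate shift invariance.* Let $d(f,f')=(\int(\sqrt f-\sqrt{f'})^2)^{1/2}$. The function
$$\tilde\nu(x)=p_t(x-\delta)p_{1-t}(y-x)/p_1(y)$$
satisfies $d(\tilde\nu,\nu)=h$. Substituting $x'=y-x+\delta$ shows that $d(\tilde\nu,\nu(\cdot-\delta))=h_{1-t}(z)\le h$. Hence $d(\nu,\nu(\cdot-\delta))\le2h$. For $|f|\le1$ and $f^+=f(\cdot-\delta)$, it follows that
$$\|f^+\|\le\|f\|+2h,\qquad\mathbb Ef^+\ge\mathbb Ef-4h\|f\|-4h^2.\tag{5}$$

*Step 2: Repetition inside one block.* Let $\omega(a,b)=(a-b)/(a+b)$, with $\omega(0,0)=0$. Put $\omega_l(x)=\omega(p_t(x-l\delta),p_t(x))$. Writing $\rho=\rho_t(x,z)$, we have
$$\omega_1=\frac{\rho-1}2-\frac{(\rho-1)^2}{2(\rho+1)},\qquad(\rho-1)^2\le2(\rho+1)(\sqrt\rho-1)^2.$$
Therefore $\mathbb E\omega_1\ge\frac12(\rho_1(y,z)-1)-h^2$ and $\|\omega_1\|\le\sqrt2h$.

Since $\omega(a,b)=\tanh(\frac12\ln(a/b))$, the addition formula for $\tanh$ gives
$$\omega_{l+1}=\omega_1+\omega_l^+-\omega_{l+1}\,\omega_1\,\omega_l^+$$
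wherever $p_t>0$. The identity also holds, by direct substitution, when a shifted density vanishes. It yields $|\omega_{l+1}|\le|\omega_l^+|+2|\omega_1|$, so (5) gives $\|\omega_l\|\le5lh$ by induction. Cauchy–Schwarz and (5) then give
$$\mathbb E\omega_{l+1}\ge\mathbb E\omega_l+\mathbb E\omega_1-(20l+4)h^2-\sqrt2(5l+2)h^2.$$
Each increment is thus at least $\frac12(\rho_1(y,z)-1)-(28l+8)h^2$. Summing,
$$\mathbb E\omega_l\ge\frac l2\big(\rho_1(y,z)-1\big)-14l^2h^2.\tag{6}$$

*Step 3: Combining blocks.* Split $Y_1$ into $2^j$ increments $x_a$, each of duration $t$. Given $Y_1=y$, each has density $\nu$. Put $l=2^{J-j}$. Given $j$, the shift $X\delta$ is obtained by adding $l\delta$ to each block independently with probability $1/2$. Thus
$$\frac{\mathbb E[p_1(y-X\delta)\mid j]}{p_1(y)}\ge\mathbb E_y\prod_a\frac{1+p_t(x_a-l\delta)/p_t(x_a)}2.$$
For $u\ge0$ we have $\ln\frac{1+u}2\ge\frac{u-1}{u+1}$. The product is therefore at least $\exp\sum_a\omega_l(x_a)\ge1+\sum_a\omega_l(x_a)$. Apply (6), use $2^jl/2=M$ and $14\cdot2^jl^2=56M^22^{-j}$, and average over $j$. $\square$

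**Lemma A.3** (Harnack Inequality). *Let $0\le\Gamma\le\Lambda_1/(112M^2)$ and $\Lambda_0=\Lambda_1+M\Gamma$. Let $\Xi_\Gamma$ be the sum of $X_z\delta(z)$ over a Poisson process of intensity $\Gamma$, where the $X_z$ are independent copies of $X$. Then for every $y$,*
$$p^{\Lambda_0}(y)^{1+2/J}\le e^{2m}\,\mathbb E\,p^{\Lambda_1}(y-\Xi_\Gamma).$$

**Proof.** Assume that the left side is positive. For $s\in[0,1]$, let $\Lambda_s=\Lambda_1+(1-s)M\Gamma$ and $u(s)=\mathbb E\,p^{\Lambda_s}(y-\Xi_{s\Gamma})>0$. This is the expectation of a bounded function of a marked Poisson process whose finite intensity is affine in $s$. Differentiating its series expansion gives
$$u'(s)=\mathbb E\int\Big[\mathbb E_X\,p(x-X\delta(z))-p(x)-M\big(p(x-\delta(z))-p(x)\big)\Big]\Gamma(dz),$$
where $p=p^{\Lambda_s}$ and $x=y-\Xi_{s\Gamma}$.

If $p(x)=0$, the integrand vanishes. Otherwise, use Lemma A.2, the inequality $\Gamma\le\Lambda_s/(112M^2)$, and Lemma A.1. They bound the integral below by
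$$-p(x)\Big(m+\frac1J\ln\frac1{p(x)}\Big).$$
Since $p\mapsto p\ln(1/p)$ is concave, $u'\ge-u\,(m+J^{-1}\ln(1/u))$.

Hence $v=mJ+\ln(1/u)\ge0$ satisfies $v'\le v/J$. It follows that $v(1)\le e^{1/J}v(0)\le(1+2/J)v(0)$, which rearranges to the claim. $\square$

### A.2 Proof of Lemma 3.4

By Fourier inversion, each atom of $\mathrm{Poisson}(t)$ has mass at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-t(1-\cos\theta)}d\theta\le\sqrt{\frac{\pi}{8t}}.$$
Conditioning on the clumps and taking $t=n-\beta\ge n/2$ proves $\sqrt n\Pr(|S'|=n)\le1$.

*Step 1: Tilting.* Put $\vartheta=\beta/n$ and
$$\Lambda_0=ne^{-\vartheta\ell}\mathcal D,\qquad\Lambda_1=n(1-\vartheta)\mathcal D,\qquad\Gamma=(\Lambda_0-\Lambda_1)/M.$$
For a Poisson process $\Pi$ of intensity $\Lambda$, write $Z_\Lambda=\mathbb E[\mathbf 1_{|\Pi|=n}\Phi(\Pi)]$. Then
$$Z_{\Lambda_0}=e^{-|\Lambda_0|}\frac{n^n}{n!}\,\mathbb E\Big[e^{-\vartheta\sum_{z\in S}\ell(z)}\Phi(S)\Big].$$
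We have $|\Lambda_0|\le n-\beta\,\mathbb E\ell+\beta^2/(2n)$ and $n!\le e\sqrt n(n/e)^n$. Therefore
$$\mathbb E\big[e^{\beta\Delta}\Phi(S)\big]\le e^{1+\beta^2/(2n)}\sqrt n\,Z_{\Lambda_0}.\tag{7}$$

*Step 2: Removing the tilt.* We have $0\le\Gamma\le\bar\Gamma:=(\beta/M)\mathcal D$ and $1/256<M\vartheta\le1/128$. In particular, $\Gamma\le\Lambda_1/(112M^2)$ and $|\bar\Gamma|\le256\beta^2/n$. The Poisson law with intensity $\Gamma$ has density at most $e^{|\bar\Gamma|}$ relative to the one with intensity $\bar\Gamma$. Since $1+2/J=1/(1-\tau)$, Lemma A.3 yields, for every $x$,
$$p^{\Lambda_0}(x)^{1/(1-\tau)}\le e^{2m+256\beta^2/n}\,\mathbb E\,p^{\Lambda_1}(x-\Xi_{\bar\Gamma}).\tag{8}$$

*Step 3: The determinant.* Write each $H_z$ as a sum of positive semidefinite rank-one matrices. By Cauchy–Binet, $\det(\frac1n\sum_it_iH_{z_i})$ is a polynomial of degree at most $m$ in the $t_i$, with nonnegative coefficients. Grouping monomials by their sets of variables gives
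$$\det\Big(\frac1n\sum_{z\in\Pi}H_z\Big)=\sum_{B\subseteq\Pi,\ |B|\le m}a(B),$$
where $a(B)\ge0$ depends only on the examples in $B$.

Define the measure $\mathfrak a_\Lambda=\sum_{j\le m}a\,\Lambda^j/j!$ on tuples $B$. With $y=(n,0)$ and $\delta(B)=\sum_{z\in B}\delta(z)$, Mecke's formula gives
$$Z_\Lambda=\int p^\Lambda(y-\delta(B))\,\mathfrak a_\Lambda(dB).$$
The total mass of $\mathfrak a_{\Lambda_0}$ is the expected determinant. This is at most $\mathbb E(|\Pi|/n)^m\le2^m$, because the $m$th moment of a Poisson variable with mean at most $n$ is at most $(n+m)^m$. Also, $\mathfrak a_{\Lambda_0}\le(1-\vartheta)^{-m}\mathfrak a_{\Lambda_1}\le2^m\mathfrak a_{\Lambda_1}$. Hölder's inequality and (8) now give
$$Z_{\Lambda_0}\le e^{3m+256\beta^2/n}\Big(\int\mathbb E\,p^{\Lambda_1}\big(y-\delta(B)-\Xi_{\bar\Gamma}\big)\,\mathfrak a_{\Lambda_1}(dB)\Big)^{1-\tau}.$$
By Mecke's formula again, the integral equals $\mathbb E[\mathbf 1_{|S'|=n}\Phi(S')]$, except that the determinant is computed from the base alone. Adding the clumps can only increase that determinant.

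*Step 4: Collecting factors.* Write $\sqrt n=(\sqrt n)^{1-\tau}n^{\tau/2}$ in (7). Since $\log_2(n/\beta)<J+7$,
$$\frac\tau2\ln n=\frac\tau2\ln\frac{\beta^2}n+\tau\ln\frac n\beta\le\frac{\beta^2}n+4.$$
The total exponent is at most $c_\beta$. $\square$

### A.3 Proofs of Theorem 3.5 and Corollary 3.6

**Proof of Theorem 3.5.** A linear change of variables lets us take $\bar H=I$. We may assume that $m\le n$ and that all terms in (2) are finite, since otherwise the bound is trivial.

For each $w$, define $\Phi_w$ as in Lemma 3.4, with $H_z=\nabla^2q(w,z)$ and $\psi(z)=A^{-1/2}\nabla q(w,z)/n$. For any $n$-sample,
$$\gamma_A(0)\Phi_w(S)=\det H_S(w)\,\gamma_A(g_S(w)).$$
The gradient of a convex $C^2$ function is injective on the set where its Hessian is positive definite. By the area formula, this expression has integral at most $1$. In particular, $D_A(Q)\ge0$.

Set $F_S(w)=\gamma_A(0)^{1-\tau}P(w)^\tau\Phi_w(S)$. Lemma 3.4 and Hölder's inequality in $w$ give
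$$\mathbb E\int e^{\beta\Delta(w)}F_S(w)\,dw\le e^{c_\beta}\Big(\sqrt n\,\mathbb E\Big[\mathbf 1_{|S'|=n}\int\gamma_A(0)\Phi_w(S')\,dw\Big]\Big)^{1-\tau}\le e^{c_\beta}.$$
By Markov's inequality and change of measure, with probability at least $1-\alpha$, every $Q$ satisfies
$$\beta\Delta(Q)\le D_A(Q)+\tau\,\mathbb E_Q\ln\frac{\gamma_A(0)}{P(w)}+c_\beta+\ln\frac1\alpha.$$

Write $U=g_S^\top A^{-1}g_S$. Directly from the definitions,
$$\mathbb E_Q\ln\frac{\gamma_A(0)}P=\mathrm{KL}(Q\|P)+\kappa(Q)-D_A(Q)+\tfrac12\mathbb E_QU.$$
Change of measure relative to $\det H_S\,\gamma_A(g_S)\,dw$, followed by the area formula, gives $\frac14\mathbb E_QU\le D_A(Q)+\frac m2\ln2$. Substituting these two relations and using $\tau\le1$ proves (2). $\square$

**Proof of Corollary 3.6.** Let $k=m+D+\ln(1/\alpha)+K/\ln(e+n/K)$ and $\beta=\sqrt{nk}$. The claim is trivial if $\beta>n/128$. Otherwise $\tau=O(1/\ln(e+n/k))$. If $k\le K$, then $\tau K=O(K/\ln(e+n/K))=O(k)$. If $k>K$, then $\tau K\le k$. In both cases, (2) is $O(\sqrt{k/n})$. $\square$

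### A.4 Proof of Theorem 3.7

Take $\bar H=I$ by a linear change of variables. The area formula gives $D_A(Q)\ge-\ln N$, so we may assume $11m\le\beta$. In particular, $m\le n$ and $n\ge3$.

Let $H(w)=\mathbb E\nabla^2q(w,z)$ and $\Omega=\{w\in\mathcal W:H(w)\succeq\frac34\lambda I\}$. Call an $n$-sample *typical at $w$* if its Hessian is within $\lambda/4$ of $H(w)$ in operator norm. For $w\in\Omega$, the Hessian of such a sample lies between $\frac23H(w)$ and $\frac43H(w)$.

*Step 1: Atypical samples.* For fixed $w$, matrix Hoeffding shows that $S$ is atypical with probability at most $2me^{-n\lambda^2/512}\le2me^{-16\beta}$.

The number of clumps in $S'$ is Poisson with mean at most $256\beta^2/n\le\lambda\beta$. By a Chernoff bound, it exceeds $4\lambda\beta$ with probability at most $e^{-2\lambda\beta}$. Otherwise the clumps contain at most $8M\lambda\beta\le\lambda n/16$ examples, so they contribute at most $\lambda/8$ to the Hessian deviation. Given its size, if that is at most $n$, the base contributes more than $\lambda/8$ with probability at most $2me^{-4\beta}$. The assumption $K_{\mathcal W}+\ln n\le\lambda\beta$ now gives
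$$e^{K_{\mathcal W}}\Pr(|S'|=n,\ S'\text{ atypical at }w)\le3n^{-2}\le n^{-1/2}.\tag{9}$$

*Step 2: The exponential moment.* Let $\varphi_w(S)=\gamma_A(g_S(w))/\gamma_A(0)$. Define the measure $\mathfrak m(dw)=\mathbf 1_\Omega\,\gamma_A(0)\det H(w)\,dw$, whose mass is at most $e^{K_{\mathcal W}}$. Use the area formula at the points where $S'$ is typical, and (9) at the others. This gives
$$\sqrt n\,\mathbb E\Big[\mathbf 1_{|S'|=n}\int\varphi_w(S')\,\mathfrak m(dw)\Big]\le(3/2)^mN+1.$$
Lemma 3.4 with $H_z=I$, followed by Hölder's inequality, yields
$$\mathbb E\int e^{\beta\Delta(w)}\varphi_w(S)\,\mathfrak m(dw)\le e^{c_\beta+\tau K_{\mathcal W}}\big((3/2)^mN+1\big).$$

Put $F_S(w)=\mathbf 1[H_S(w)\succeq\lambda I]\det H_S(w)\,\gamma_A(g_S(w))$ on $\mathcal W$. At points where $S$ is typical, $F_S\,dw\le(4/3)^m\varphi_w(S)\,\mathfrak m(dw)$. The other points contribute at most $e^{\beta+K_{\mathcal W}}\cdot2me^{-16\beta}\le1$ to $\mathbb E\int e^{\beta\Delta}F_S$. Hence
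$$\mathbb E\int e^{\beta\Delta}F_S\le4\cdot2^mNe^{c_\beta+\tau K_{\mathcal W}}\le Ne^{258\beta^2/n+11m+\tau K_{\mathcal W}}.$$
Markov's inequality and change of measure complete the proof. $\square$

## B Proofs of the Results in Section 4

### B.1 Proof of Corollary 4.1

Put $\theta=\eta/\eta_0$. In a common eigenbasis of $H^*$ and $C$, (3) shows that
$$\tfrac\theta2\Sigma_{\eta_0}\preceq\Sigma_\eta\preceq\theta\Sigma_{\eta_0}.$$
The Gaussian KL formula and (1) therefore give
$$\mathrm{KL}(Q_\eta\|P)\le\mathrm{KL}(Q_{\eta_0}\|P)+\frac m2\ln\frac2\theta,\qquad D_{\theta A}(Q_\eta)\le D_A(Q_{\eta_0})+\frac m2\ln2.$$
The term $\kappa$ does not depend on $\eta$. Apply Theorem 3.5 with the matrix $\theta A$, and use $\tau\le2/3$. $\square$

### B.2 Proof of Theorem 4.2

*Step 1: Construction.* Let $B=\lceil n/L\rceil$, which is large when $c$ is small. Define
$$k_i=1+\Big\lfloor\frac{\ln(s_i/2^{12})}{2\ln B}\Big\rfloor,\qquad k=\sum_ik_i,\qquad v=\frac nk.$$
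Since $B\ge64$ and $L\ge8m$, we have $\max\{m,L/(4\ln B)\}\le k\le L$. For small enough $c$, it follows that
$$k\ge\frac19\Big(m+\frac L{\ln(n/L)}\Big),\qquad\frac{\ln(2m)}c\le v\le4B\ln B\le\frac{B^2}{64^2}.$$

Let $z=(i,j,\sigma)$ be uniform over the $2k$ triples with $i\le m$, $j\le k_i$ and $\sigma=\pm1$. With $e_i$ the $i$th basis vector, set
$$\phi(z)=\sigma B^{1-j}e_i,\qquad d_{ij}(w)=\operatorname{sign}\sin\big(2\pi nB^{j-2}w_i\big),$$
where $\operatorname{sign}0=1$.

Represent the triples by inputs with disjoint $\epsilon$-balls, all labeled $1$. The classifier $f_w$ outputs $1$, except that it outputs $0$ on the punctured ball of $z$ when $\sigma\ne d_{ij}(w)$. Its clean error is zero, and its robust error on $z$ is $\mathbf 1[\sigma\ne d_{ij}(w)]$. Let $X_{ij}$ be the sum of the signs of the examples with index $(i,j)$. The population robust error is $1/2$, so
$$\Delta(w)=\frac1{2n}\sum_{i,j}X_{ij}\,d_{ij}(w).$$

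*Step 2: Reading the digits.* We have $\mathbb EX_{ij}^2=v$ and $\mathbb EX_{ij}^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|X_{ij}|\ge\sqrt v/2$.

Since $nw_i^*=\sum_jB^{1-j}X_{ij}$, the number $nB^{j-1}w_i$ is congruent modulo $B$ to $U=X_{ij}+E$, where
$$E=\sum_{j'>j}B^{j-j'}X_{ij'}+nB^{j-1}(w_i-w_i^*).$$
From $\mathbb E(V_S)_{ii}\le2/k$ we get $\mathbb E[n^2(w_i-w_i^*)^2]\le2v/s_i$. Also, $B^{j-1}\le\sqrt{s_i}/64$. Thus, in $L^2$ over both $S$ and $w$,
$$\|E\|_2\le\Big(\frac1{63}+\frac{\sqrt2}{64}\Big)\sqrt v\le\frac{\sqrt v}{16}.$$
When $|U|<B/2$, we have $d_{ij}=\operatorname{sign}U$. Moreover, $X_{ij}\operatorname{sign}U\ge|X_{ij}|-2|E|$. Therefore
$$\mathbb E[X_{ij}d_{ij}]\ge\mathbb E|X_{ij}|-2\mathbb E|E|-\frac4B\mathbb E|X_{ij}U|\ge\Big(\frac12-\frac18-\frac{17}{256}\Big)\sqrt v\ge\frac{\sqrt v}4.$$

It follows that $\mathbb E\Delta(Q_S)\ge\frac18\sqrt{k/n}$. On the other hand, $|\Delta|\le\frac1{2n}\sum|X_{ij}|$ gives $\mathbb E\Delta(Q_S)^2\le k/(4n)$. By Cauchy–Schwarz,
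$$\Pr\Big(\Delta(Q_S)\ge\tfrac1{16}\sqrt{k/n}\Big)\ge\tfrac1{64}.\tag{10}$$

*Step 3: The complexity terms.* By a Chernoff bound, each of the $2m$ feature vectors $\pm e_i$ occurs at least $v/4$ times, except with probability $2me^{-v/16}\le1/256$. On this event, for every unit vector $a$,
$$a^\top V_Sa\ge\min_t\frac v{4n}\sum_i\big[(a_i-t)^2+(a_i+t)^2\big]=\frac1{2k}.$$
The Schur product theorem then gives $\Sigma_S\succeq\Sigma_0:=\mathrm{diag}(1/(2kns_i))$.

Let $W=k\operatorname{Tr}V_S+kn\|w^*\|^2$. Since $\mathbb EW\le4m$, we have $W\le1024m$ except with probability $1/256$.

Choose $A=H\Sigma_0H$ and $P=\mathcal N(0,I/(2kn))$, and put $T=\Sigma_0^{-1/2}\Sigma_S\Sigma_0^{-1/2}$. Then $\operatorname{Tr}T=2k\operatorname{Tr}V_S$ and $0\le\ln\det T\le\operatorname{Tr}T-m$. Equation (1) gives $D_A(Q_S)\le\frac12\operatorname{Tr}T\le W$. Furthermore,
$$\mathrm{KL}(Q_S\|P)=kn\big(\operatorname{Tr}\Sigma_S+\|w^*\|^2\big)-\frac m2+\frac L2-\frac12\ln\det T.$$
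Since $n\operatorname{Tr}\Sigma_S\le\operatorname{Tr}V_S$, this lies within $W$ of $L/2$. Clearly $\kappa=0$. Removing the two exceptional events from (10) leaves probability at least $1/128$, and the lower bound on $k$ gives the stated gap. $\square$

### B.3 Proof of Corollary 4.5

Rescale the parameters and the training loss so that $G_1=r=1$ and $G_2\le n^a$. Put $\sigma=n^{-2a-2}$. Replace $f$ by $f_\sigma(w,z)=\mathbb Ef(w+\sigma\zeta,z)$, where $\zeta\sim\mathcal N(0,I)$. Then
$$0\le f_\sigma-f\le\sigma\sqrt m,\qquad0\preceq\nabla^2f_\sigma\preceq I/\sigma.$$

Let $Q$ be the law of the unique point at which the smoothed, regularized empirical gradient equals $\sigma\zeta$. With $A=\sigma^2I$, change of variables gives $D_A(Q)=0$. Strong convexity gives
$$\mathbb E_Q\|w-w^*\|\le\sigma\sqrt m+\sqrt{2\sigma\sqrt m}.$$
Hence $|\Delta(Q)-\Delta(w^*)|=O(n^{-3/4})$.

Take $P=\mathcal N(0,I)$ and $\bar H=(1+1/\sigma)I$. Since $\|w\|\le1+\sigma\|\zeta\|$,
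$$\mathrm{KL}(Q\|P)+\kappa(Q)\le m\ln\frac{1+1/\sigma}\sigma+\frac12\mathbb E_Q\|w\|^2=O_a(m\ln n).$$
Apply Corollary 3.6 with $D=0$ and this value of $K$. Because $m\le n^{1-\delta}$, we have $K/\ln(e+n/K)=O_{a,\delta}(m)$. $\square$
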